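# A SHORT CONVERGENCE PROOF FOR RELAXATION PAST SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glazman's algorithm combines gradient steps with steps of negative curvature obtained from Lagrange's reduction of the Hessian. We give a short proof that it converges to a local minimum of every coercive $C^2$ functional whose Hessian is never degenerate semidefinite at a stationary point. The gradient rule may be any rule satisfying a necessary non-stalling condition, which we verify for two explicit rules. For saddles of corank at least two, we let the reduction stop with a nonzero remainder. An example shows that the theorem can fail otherwise.

**1.** This note gives a short proof of the main result, Theorem 1, of Glazman's paper $(^1)$. We consider the class $S_0$ of functionals $\Phi$ on Euclidean space $\mathcal E_p$ such that:

1°. $\Phi$ is twice continuously differentiable.

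2°. $\Phi(x)\to\infty$ as $|x|\to\infty$.

3°. At each stationary point the form $d^2\Phi$ is positive definite, negative definite, or indefinite.

An indefinite form is one that takes both signs, and it may be degenerate. Stationary points of the third kind are called *saddles*. Glazman's class $S$ is contained in $S_0$: he also requires a continuous third derivative and finitely many stationary points.

Two parts of his algorithm $\mathfrak R_1$ are not specified in $(^1)$.

The first is the gradient rule, which is taken, together with its convergence argument, from the earlier note $(^2)$. The text of $(^2)$ was not available to me, and I do not reprove that note. Instead I treat every gradient rule satisfying condition (G) of Sec. 3, which is necessary for the conclusion. For two explicit rules (G) is proved here, so that nothing is assumed.

The second is the way Lagrange's reduction ends on a form of rank below $p-1$. A convention is fixed in Sec. 3, and Sec. 5 shows why it is needed.

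**2.** The proof in $(^1)$ is an outline: the special steps are finite in number, after which one argues as in $(^2)$. That plan is Glazman's, and we keep it. I know of no published proof with the details.

The closest later results are those of McCormick $(^3)$, Moré and Sorensen $(^4)$, and Curtis and Robinson $(^5)$. They concern other algorithms, which enforce a quantitative decrease by a test or by knowledge of Lipschitz constants. The analyses in $(^{4,5})$ also compare the curvature of the search direction with the least eigenvalue of the Hessian. These results do not apply to $\mathfrak R_1$, whose special step accepts any decrease, however small.

Our proof needs no eigenvalue estimates, bounds on elimination, or Lipschitz constants for the Hessian. The direction of the special step is handled by continuity, and its length by one divergent series. Summing the decreases of $\Phi$ is a standard device, used for example in $(^5)$. The last step of the convergence argument is the familiar capture argument $(^6)$.

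**3.** Write $g_k=\nabla\Phi(x_k)$ and $H_k=d^2\Phi(x_k)$. The algorithm has three ingredients.

*Control sequences.* These are a positive sequence $Q_\delta$ decreasing to zero and a positive sequence $Q_\rho=(\rho_j)$ such that

$$\sum_{j:\ \rho_j\le r}\rho_j^2=\infty\qquad\text{for every } r>0. \tag{1}$$

In $(^1)$ the limit points of $Q_\rho$ accumulate at zero. This implies (1), since infinitely many terms then lie near a limit point in $(0,r)$.

To *search* a sequence is to test its unused terms in order until one passes. That term is accepted and becomes used.\* Infinitely many searches accept terms of unbounded index, and therefore test every term.

*The gradient rule.* For $g_k\ne0$ it gives a point $x_{k+1}=x_k-\sigma_kg_k$ with $\Phi(x_{k+1})<\Phi(x_k)$. We require:

> **(G)** If all steps from some index on are gradient steps, then $\liminf|g_k|=0$, and $x_{k+1}-x_k\to0$ along every subsequence on which $g_k\to0$.

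Any process converging to a stationary point satisfies (G), so (G) is implied by the convergence statement that $(^1)$ takes from $(^2)$. Our two explicit rules are the following.

Rule A searches $1,\frac12,\frac13,\dots$ for a multiplier $\sigma$ that lowers $\Phi$.

Rule B, a form of Armijo's rule $(^7)$, halves the previous multiplier (initially 1) as often as needed to obtain

$$\Phi(x_k-\sigma g_k)\le\Phi(x_k)-\tfrac12\sigma|g_k|^2. \tag{2}$$

*Schemes.* A scheme is a fixed list of operations on a quadratic form $A$ with literal coefficients. Each operation either makes a constant invertible substitution in the remaining variables or splits off one of them by completing a square. After $m$ completions, $1\le m\le p-1$, we have

$$A\Big(\sum\eta_iv_i\Big)=c_1\eta_1^2+\dots+c_m\eta_m^2+A'(\eta_{m+1},\dots,\eta_p).$$

The *denominators* of the scheme are $c_1,\dots,c_m$. If $m=p-1$, the scheme is *full*; then $A'=c_p\eta_p^2$, and $c_p$ is counted among its coefficients $c_i$. Otherwise the scheme is *short*.

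Each denominator depends continuously on $A$ wherever the preceding ones are nonzero. Where all are nonzero, the vectors $v_i$ and the coefficients $c_i=A(v_i)$ are continuous.

A scheme is *applicable* to an indefinite form if its denominators are nonzero and one of its coefficients is negative. For a full scheme the last requirement is automatic. We fix a finite set $\Sigma$ of schemes that is *complete*: some member is applicable to each indefinite form. The branches of Lagrange's method, stopped at every possible stage, form such a set.

**4.** One step of $\mathfrak R_1$ is as follows. Let $\delta$ be the current term of $Q_\delta$.

1) If $|g_k|<\delta$ and $H_k$ is indefinite, discard $\delta$ and make a *special step* by 3) and 4).

2) Otherwise make a gradient step if $g_k\neq0$. If $g_k=0$, stop when $H_k$ is positive definite, and move to any point with a smaller value of $\Phi$ when $H_k$ is negative definite.

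3) Among the schemes of $\Sigma$ applicable to $H_k$, choose any *optimal* one, that is, one maximizing the least modulus of a denominator. Let $c_j$ be its least coefficient. Put $\tau_k=\pm v_j/|v_j|$, with the sign chosen so that $(g_k,\tau_k)\le0$.

4) The first special step is $x_{k+1}=x_k+\gamma\tau_k$, with any $\gamma>0$ that lowers $\Phi$. At each later one, search $Q_\rho$ for a term with $\Phi(x_k+\rho\gamma\tau_k)<\Phi(x_k)$, and put $x_{k+1}=x_k+\rho\gamma\tau_k$.

Since $H_k(\tau_k)<0$, all sufficiently short steps along $\tau_k$ lower $\Phi$. By (1), every search therefore ends.

**Theorem 1.** *Let $\Phi\in S_0$, let $Q_\delta$, $Q_\rho$ and $\Sigma$ be as in Sec. 3, and let the gradient rule satisfy* (G). *Then, from any $x_0$, the algorithm $\mathfrak R_1$ makes finitely many special steps, and it stops at or converges to a nondegenerate local minimum of $\Phi$. Rules A and B satisfy* (G) *for every $\Phi\in S_0$.*

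**5.** No full scheme is applicable to a form of rank below $p-1$, so the completeness required in $(^1)$ forces the use of short schemes. One might, however, call a short scheme applicable only when its remainder $A'$ also vanishes identically. We call this the *strict convention*.

**Theorem 2.** *Under the strict convention, Theorem 1 remains true if $d^2\Phi$ has rank at least $p-1$ at every saddle, as it always does for $p\le3$. Without this restriction it can fail: for $p=6$ there are $\Phi\in S$, a complete $\Sigma$, and control sequences admissible in $(^1)$ for which a run consisting entirely of special steps converges to a saddle.*

**6.** The proof of Theorem 1 uses one fact about schemes.

**Lemma.** *Let indefinite forms $A_n$ converge to an indefinite form $A$, and let $\tau_n$ be a direction chosen for $A_n$ by* 3). *Then a subsequence of $A_n(\tau_n)$ has a negative limit.*

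*Proof.* Take a scheme of $\Sigma$ applicable to $A$. By continuity, for large $n$ it is applicable to $A_n$, with denominators of modulus at least some $\mu>0$. The optimal schemes then obey the same bound.

Pass to a subsequence on which the chosen scheme and the index $j$ are constant. Taking the denominators of this scheme in order, we see that each is continuous at $A$ and has modulus at least $\mu$ there. Hence all $v_i$ and $c_i$ converge to their values at $A$, and $c_j(A)$ is the least coefficient.

This coefficient is negative. For a full scheme the reason is that $A$ is indefinite. For a short scheme $c_j$ is a denominator, so $c_j(A_n)\le-\mu$. Thus $A_n(\tau_n)\to c_j(A)/|v_j(A)|^2<0$. ∎

*Proof of Theorem 1.* We may assume that the process does not stop. The points $x_k$ lie in the compact set $K=\{\Phi\le\Phi(x_0)\}$, and $\Phi(x_k)$ decreases strictly to a limit $\ell$. At every limit point of $(x_k)$ the value of $\Phi$ is $\ell$, so no limit point is a local maximum. By 3°,

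$$d^2\Phi\ \text{is positive definite or indefinite at every stationary limit point.} \tag{3}$$

a) *The special steps are finite in number.* Suppose not. Each of them discards a term of $Q_\delta$, so $g_k\to0$ along them. Any limit point of the corresponding $x_k$ is thus stationary. Its Hessian is a limit of indefinite forms, so it is not definite, and by (3) it is indefinite.

By compactness and the Lemma, the negative numbers $H_k(\tau_k)$ have no subsequence tending to zero. So for some $a>0$ we have $H_k(\tau_k)\le-4a$ at all special steps. Since $d^2\Phi$ is uniformly continuous near $K$ and $(g_k,\tau_k)\le0$, Taylor's formula gives one $r>0$ such that, at all special steps,

$$\Phi(x_k+t\tau_k)\le\Phi(x_k)-at^2\qquad(0<t\le r).$$

Consequently a term $\rho_j\le r/\gamma$ is accepted as soon as it is tested. Every term is tested, so

$$a\gamma^2\sum_{j:\ \rho_j\le r/\gamma}\rho_j^2\le\Phi(x_0)-\ell,$$

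contrary to (1).

b) *Convergence.* Steps from stationary points with negative definite Hessian are also finite in number, since a limit point of such points would violate (3). So eventually all steps are gradient steps and $\delta$ is constant.

By (G) there is a stationary limit point $x^*$. If $d^2\Phi(x^*)$ were indefinite, every $x_k$ close enough to $x^*$ would call for a special step. By (3), therefore, $d^2\Phi(x^*)$ is positive definite.

Take a closed ball $B$ centred at $x^*$ in which $\Phi>\ell$ except at $x^*$. The only limit point in $B$ is $x^*$, so the infinitely many terms lying in $B$ converge to $x^*$. By (G), so do their successors. Thus every sufficiently late term in $B$ is followed by a term in $B$. All late terms lie in $B$, and $x_k\to x^*$.

c) *Rules A and B.* Since $\nabla\Phi$ and $d^2\Phi$ are bounded near $K$, Taylor's formula gives $r'>0$ such that (2) holds whenever $x_k\in K$ and $0<\sigma\le r'$. Hence both rules are well defined. Their multipliers are at most 1, which gives the second half of (G).

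Over the gradient steps satisfying (2) we have $\sum\sigma_k|g_k|^2\le2(\Phi(x_0)-\ell)$. For the first half of (G) it is thus enough that $\sum\sigma_k=\infty$ over these steps. Rule A tests, and therefore accepts, every term $1/n\le r'$. Under Rule B every gradient step satisfies (2), and $\sigma_k\ge\min(1,r'/2)$. In both cases the sum diverges. ∎

**7.** *Proof of Theorem 2.* The Lemma was used only with $A$ the Hessian at a saddle. If $A$ has rank at least $p-1$, so do all nearby forms. Under the strict convention only full schemes are applicable to them, and the proof is unchanged.

For the example, write $x=(s,y,z)$ with $z\in\mathcal E_4$. Take a smooth function $\chi$ with $0\le\chi\le1$, equal to 1 near zero and vanishing outside $[-1,1]$. Put $f(0)=0$ and

$$f(s)=s^4\big[1+\chi(s/b)\,(1+\cos(2\pi\ln|s|))\big],\qquad \Phi=sy+f(s)+y^4+s^4|z|^2+|z|^4 .$$

Then $f\in C^3$, $s^4\le f\le3s^4$, and $|f'|\le C|s|^3$ with $C$ independent of $b>0$.

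At a stationary point $z=0$, $y=-f'(s)$ and $s=4f'(s)^3$. For small $b$ the only solutions are the origin, a saddle of rank two, and the nondegenerate minima $\pm(\frac12,-\frac12,0)$. So $\Phi\in S$.

Let $s_k=e^{-N-k}$, with $N$ a large integer, and let $x_k=(s_k,0,0)$. Then $f(s_k)=3s_k^4$, $g_k=(12s_k^3,s_k,0)$, and

$$H_k(\xi)=-\varepsilon\xi_1^2+2\xi_1\xi_2+h(\xi_3^2+\dots+\xi_6^2),\qquad h=2s_k^4<\varepsilon=(4\pi^2-36)s_k^2<1.$$

Let $\Sigma$ consist of all schemes made of stages of two kinds. A stage either splits off one variable, or substitutes $\xi_i=(\eta_i+\eta_j)/2$, $\xi_j=(\eta_i-\eta_j)/2$ and splits off both new variables. By Lagrange's method, $\Sigma$ is complete under the strict convention.

Since $H_k$ is nondegenerate, only full schemes are applicable to it. After each stage the remainder is a Schur complement of $H_k$, so the surviving variables among $\xi_3,\dots,\xi_6$ enter it only through the terms $h\xi_i^2$. At most two of these four variables are paired with $\xi_1$ or $\xi_2$. The others give coefficients $h$ or $h/2$, at least one of which is a denominator. Hence every applicable scheme has a denominator of modulus at most $h$.

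Splitting off the variables in their natural order gives the coefficients $-\varepsilon,\ 1/\varepsilon,\ h,\ h,\ h,\ h$. This scheme is therefore optimal, and we choose it. It yields $\tau_k=(-1,0,0)$.

Take $\delta_k=2|g_k|$ and $\gamma=s_0-s_1$. Form $Q_\rho$ from blocks numbered $k=1,2,\dots$. Block $k$ lists the numbers $1/(n\gamma)$ for $1\le n\le1/(3s_k)$, followed by $(s_k-s_{k+1})/\gamma$. Every number $1/(n\gamma)$ recurs infinitely often, so $Q_\rho$ is admissible in $(^1)$.

A step of length $t\ge3s_k$ from $x_k$ fails the test, because $f(s_k-t)\ge16s_k^4>f(s_k)$. So at step $k\ge1$ all terms $1/(n\gamma)$ in the first $k$ blocks fail, and the last term of block $k$ is accepted. The run is therefore $x_0,x_1,x_2,\dots$, and it converges to the saddle at the origin. ∎

\* A search may restart from the first unused term or resume where the previous search ended. All the arguments apply to both versions.
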